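\documentclass[letterpaper,10pt,journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\low}{\underline{P}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{\LARGE\bf Chance Constraints over Sinkhorn Ambiguity Sets:\\ Log-Concavity, Exact Convexity Conditions, and Complexity}
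\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety requirements in stochastic control are usually stated as chance constraints. Sinkhorn distributionally robust control replaces them with conservative surrogates in order to obtain convex problems. We study the chance constraints themselves, for a quadratic transport cost, a Gaussian reference measure, and any radius above the minimal one. We first prove a Pr\'ekopa theorem for Sinkhorn ambiguity sets: if the center is log-concave, the worst-case probability of a convex set is log-concave under Minkowski combinations. Joint chance constraints with additive noise are then convex at every risk level $\gamma$. For an empirical center with $N$ distinct samples, we show that they are convex for all data if and only if $\gamma\le1/N$. For any $N$, they are convex if $\gamma<1/2$ and the spread of the samples, relative to the regularization, is below an explicit bound. For one- and two-sided constraints on scalar outputs, we also allow the feedback gain to vary, and we find the exact range of risk levels and radii that gives convexity for all data. In this range, chance-constrained linear quadratic control over affine policies is solvable in polynomial time, given a strictly feasible policy and a bound on an optimal one. Outside it, the problem is NP-hard when linear constraints on the controller are allowed.
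\end{abstract}

\section{Introduction}

A controller exposed to unbounded noise can in general meet its constraints only with a prescribed probability. When the noise distribution is uncertain, it is natural to require this for every distribution in an ambiguity set. The result is a distributionally robust (DR) chance constraint. Its usefulness for control design depends largely on whether its feasible set is convex.

Sinkhorn ambiguity sets \cite{wgx} combine a nominal distribution with a reference measure through entropy-regularized optimal transport. They have been used in control with empirical centers \cite{cdc} and with Gaussian centers \cite{lqg}. Cescon, Martin, and Ferrari-Trecate \cite{source} prove that these sets are convex and weakly compact, and advocate them for constrained control from few samples. They start from a chance constraint, set it aside as nonconvex, and work with the conditional value-at-risk (CVaR) instead. A CVaR approximation is also used in \cite{yangli}. This leaves open when the original requirement can be imposed exactly.

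Several answers are known for other uncertainty models. For a fixed log-concave distribution, joint chance constraints with additive noise are convex by Pr\'ekopa's theorem \cite{prekopa}. For a Gaussian distribution and risk at most $1/2$, one- and two-sided scalar constraints are convex even if the decision multiplies the noise \cite{lubin}. A Kullback--Leibler (KL) ball inherits these properties, because it only changes the risk level \cite{jiangguan}. For Wasserstein balls, Shen and Jiang \cite{shenjiang} prove convexity of joint constraints with additive noise around log-concave centers. Around $N$ samples, Wasserstein chance constraints have mixed-integer reformulations \cite{ckw,xie} and are NP-hard in general \cite{xieahmed}, but the CVaR approximation is exact when the risk is at most $1/N$ \cite{xie}. Recent work develops sequential approximations for the general Wasserstein case \cite{sca} and solution methods for Gaussian mixtures \cite{dey}.

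These results do not settle the Sinkhorn case. The worst-case probability of an event is neither a function of one nominal probability, as for KL balls, nor a function of distances to the unsafe set, as for Wasserstein balls. The adversary divides an entropy budget among Gaussian kernels, and the best division depends on the decision. This dependence can destroy convexity that is present without ambiguity (Example~\ref{ex:two}). The CVaR approximation does not help either, since it is strictly conservative even for one sample (Remark~\ref{rem:cvar}).

\textit{Contributions:} We work in the setting of \cite{source}, with a quadratic transport cost and a Gaussian reference measure. First, we prove that the worst-case probability over a Sinkhorn ball with a log-concave center is log-concave, jointly in the convex safe set and in the logarithm of the excess radius (Theorem~\ref{thm:lc}). Second, for a discrete center, we prove that joint chance constraints with additive noise are convex for all locations of the atoms exactly when the risk does not exceed the smallest weight. We also show that, at a fixed normalized radius and risk below $1/2$, enough regularization gives convexity for any number of samples (Theorem~\ref{thm:disc}). Third, for discrete centers, we determine the exact parameter range for scalar constraints in which the decision multiplies the noise, as it does in feedback design (Theorem~\ref{thm:scalar}). Last, we show that this range is also the boundary between polynomial-time solvability and NP-hardness of the control problem, in the sense made precise in Theorems~\ref{thm:control} and~\ref{thm:hard}. To our knowledge, these are the first exact convexity results for Sinkhorn DR chance constraints beyond the one-sample case, which is a KL ball.

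Section~\ref{sec:prelim} introduces the ambiguity set and a dual description of safety. Section~\ref{sec:prop} contains the convexity theorems, and Section~\ref{sec:control} applies them to control. The longer proofs are in the appendices.

\textit{Notation.} The standard normal density, distribution function, and tail are $\varphi$, $F$, and $\Fb=1-F$. We write $\kl(q\|p)$ for the KL divergence between Bernoulli distributions with means $q$ and $p$. Moreover, $[N]=\{1,\dots,N\}$, $\|x\|_S=\sqrt{x^\top Sx}$, $e_i$ is the $i$-th unit vector, and $\one$ is the vector of ones. A distribution is log-concave if it has a log-concave density on some affine subspace.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Sinkhorn ambiguity set, \cite{wgx,source}]
For distributions $\Prob$ and $\nu$ on $\R^s$, the set $\B_{\rho,\epsilon}(\Prob)$ consists of all distributions $\Q$ such that
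\begin{equation}\label{eq:sink}
\inf_{\pi}\ \Big\{\E_\pi\|x-\xi\|^2+\epsilon\,\KL(\pi\|\Prob\times\nu)\Big\}\le\rho,
\end{equation}
where $\pi$ ranges over the couplings of $x\sim\Prob$ and $\xi\sim\Q$.
\end{definition}

The following assumption holds throughout.

\begin{assumption}\label{ass}
We have $\epsilon>0$ and $\nu=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. The center $\Prob$ has a finite second moment, and the normalized radius
\[
r=\frac{\rho-\rho_{\min}}{\epsilon},\qquad
\rho_{\min}=-\epsilon\,\E_{x\sim\Prob}\log\E_{\xi\sim\nu}\,e^{-\|x-\xi\|^2/\epsilon},
\]
is positive.
\end{assumption}

The last condition excludes only an empty set ($r<0$) and a singleton ($r=0$). Normalizing $e^{-\|x-\xi\|^2/\epsilon}\nu(\dd\xi)$ gives the Gaussian kernel
\[
\K_x=\mathcal N(\mu(x),S),\qquad
S=\big(\tfrac2\epsilon I+\Sigma^{-1}\big)^{-1},\qquad
\mu(x)=S\big(\tfrac2\epsilon x+\Sigma^{-1}m\big).
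\]

\begin{definition}[Safe sets and margins]
The worst-case probability of a closed convex set $\A\subseteq\R^s$ is
\[
\low_r(\A)=\inf_{\Q\in\B_{\rho,\epsilon}(\Prob)}\Q(\A).
\]
For $\gamma\in(0,1)$, the set is $\gamma$-safe if $\low_r(\A)\ge1-\gamma$. It is proper if it has nonempty interior and differs from $\R^s$. The margin of a proper set at $x$ is $t_\A(x)=F^{-1}(\K_x(\A))\in\R$.
\end{definition}

A closed convex set with empty interior has worst-case probability zero. Hence every safe set is proper or equal to $\R^s$. For $t\in\R$ and $\theta\ge0$, let
\begin{equation}\label{eq:f}
f(t,\theta)=-\log\big(\Fb(t)+e^{-\theta}F(t)\big).
\end{equation}
The next lemma is the duality theorem of \cite{wgx} for an indicator loss. We include a proof because we need the multiplier to be attained.

\begin{lemma}[Dual description of safety]\label{lem:dual}
A proper set $\A$ is $\gamma$-safe if and only if, for some $\theta>0$,
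\begin{equation}\label{eq:dual}
\E_{x\sim\Prob}\,f(t_\A(x),\theta)\ge(1-\gamma)\theta+r .
\end{equation}
\end{lemma}
\begin{proof}
Let $h(\theta)$ be the left-hand side. For $\pi=\Prob(\dd x)\Q_x(\dd\xi)$, the objective in \eqref{eq:sink} equals $\rho_{\min}+\epsilon\,\E_\Prob\KL(\Q_x\|\K_x)$. The Gibbs variational principle gives
\[
\theta\,\Q_x(\A)+\KL(\Q_x\|\K_x)\ge f(t_\A(x),\theta),
\]
with equality for the kernel $\Q_x^\theta$ proportional to $e^{-\theta1_\A}\K_x$. Thus $\theta\Q(\A)+r\ge h(\theta)$ on the ambiguity set, and \eqref{eq:dual} implies safety.

Conversely, let $\Q^\theta=\E_\Prob\Q_x^\theta$. Then $\Q^\theta(\A)=h'(\theta)$ is continuous and strictly decreasing to zero, and $\E_\Prob\KL(\Q^\theta_x\|\K_x)=h(\theta)-\theta h'(\theta)$. Take the least $\theta\ge0$ with $h'(\theta)\le1-\gamma$. There, the last expression equals $h(\theta)-(1-\gamma)\theta$, which is less than $r$ if \eqref{eq:dual} never holds. A slightly larger $\theta$ gives a member $\Q^\theta$ of the ambiguity set with $\Q^\theta(\A)<1-\gamma$.
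\end{proof}

\section{Convexity of Sinkhorn Chance Constraints}\label{sec:prop}

In this section, $\lambda\in(0,1)$, and $\A_0,\A_1,\A$ are closed convex sets with
\begin{equation}\label{eq:mink}
\A\supseteq(1-\lambda)\A_0+\lambda\A_1 .
\end{equation}
The sections $\A(z)=\{\xi:(z,\xi)\in\mathcal C\}$ of a closed convex set $\mathcal C$ satisfy \eqref{eq:mink} at $z_0$, $z_1$, and $(1-\lambda)z_0+\lambda z_1$. Therefore, if safety passes from $\A_0$ and $\A_1$ to $\A$, the chance constraint $\low_r(\A(z))\ge1-\gamma$ is convex in $z$.

\subsection{Log-concave centers}

The multiplier in \eqref{eq:dual} changes with the set, so concavity properties at a fixed $\theta$ are not enough. The following lemma, proved in Appendix~\ref{app:lc}, shows that multipliers can be interpolated geometrically.

\begin{lemma}\label{lem:lc}
The function $(t,y)\mapsto\log f(t,e^y)$ is concave on $\R^2$.
\end{lemma}

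\begin{theorem}[Pr\'ekopa theorem for Sinkhorn ambiguity sets]\label{thm:lc}
Let $\Prob$ be log-concave, let \eqref{eq:mink} hold, and let $r=r_0^{1-\lambda}r_1^\lambda$ with $r_0,r_1>0$. Then
\[
\low_r(\A)\ge\low_{r_0}(\A_0)^{1-\lambda}\,\low_{r_1}(\A_1)^{\lambda}.
\]
In particular, $z\mapsto\low_r(\A(z))$ is log-concave, and the chance constraint is convex for every $\gamma\in(0,1)$.
\end{theorem}
\begin{proof}
Put $P_k=\low_{r_k}(\A_k)$. The claim is trivial if $P_0P_1=0$ or $\A=\R^s$. Otherwise all three sets are proper and $P_k\in(0,1)$. Lemma~\ref{lem:dual} gives $\theta_k>0$ with $\E_\Prob f(t_{\A_k},\theta_k)\ge P_k\theta_k+r_k$. Set $\theta=\theta_0^{1-\lambda}\theta_1^\lambda$.

Let $x=(1-\lambda)x_0+\lambda x_1$. Since $\mu$ is affine, Ehrhard's inequality (Appendix~\ref{app:aux}) gives $t_\A(x)\ge(1-\lambda)t_{\A_0}(x_0)+\lambda t_{\A_1}(x_1)$. As $f$ increases in $t$, Lemma~\ref{lem:lc} yields
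\[
f(t_\A(x),\theta)\ge f(t_{\A_0}(x_0),\theta_0)^{1-\lambda}f(t_{\A_1}(x_1),\theta_1)^\lambda .
\]
The Pr\'ekopa--Leindler inequality and then H\"older's inequality give
\[
\E_\Prob f(t_\A,\theta)\ge(P_0\theta_0+r_0)^{1-\lambda}(P_1\theta_1+r_1)^\lambda\ge P_0^{1-\lambda}P_1^\lambda\,\theta+r .
\]
The claim follows from Lemma~\ref{lem:dual}.
\end{proof}

The use of a Brunn--Minkowski type inequality on an exact reformulation follows the Wasserstein argument of \cite{shenjiang}. The new ingredient is Lemma~\ref{lem:lc}.

\subsection{Discrete centers}

Now let $\Prob=\sum_{i=1}^Nw_i\delta_{\hat\xi_i}$, with distinct atoms, positive weights, and mean $\bar\xi$. Write $w_{\min}=\min_iw_i$, so that $w_{\min}=1/N$ for an empirical center. With $\mu_i=\mu(\hat\xi_i)$, define the spread
\[
\Delta=\max_{i\in[N]}\|\mu_i-\mu(\bar\xi)\|_{S^{-1}}\le\sqrt{2/\epsilon}\,\max_{i\in[N]}\|\hat\xi_i-\bar\xi\| .
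\]
The bound uses $S\preceq\frac\epsilon2I$. Let $p_\star\in(0,\gamma)$ solve $\kl(\gamma\|p_\star)=r$. For $\gamma<1/2$, set
\[
t_\star=\Fb^{-1}(p_\star),\qquad t_\circ=\Fb^{-1}\Big(\frac{p_\star}{2\gamma}\Big)>0,\qquad\Delta_\star=t_\star-t_\circ>0 .
\]

\begin{theorem}[Joint constraints]\label{thm:disc}
Suppose that one of the following conditions holds:
\begin{itemize}
\item[(a)] $\gamma\le w_{\min}$;
\item[(b)] $\gamma<1/2$ and $\Delta\le\Delta_\star$.
\end{itemize}
If $\A_0$ and $\A_1$ are $\gamma$-safe and \eqref{eq:mink} holds, then $\A$ is $\gamma$-safe.

Conversely, let $\gamma>w_{\min}$ and $s\ge N$. For every $\epsilon$, $\nu$, and $r>0$, there are atoms with the given weights and a polyhedron $\mathcal C$ for which the chance constraint is not convex.
\end{theorem}

Condition (a) involves neither the dimension, the radius, the regularization, nor the location of the samples. In condition (b), $\Delta_\star$ depends only on $\gamma$ and $r$. At a fixed $r$, it therefore holds for any number of samples once $\epsilon\ge2\max_i\|\hat\xi_i-\bar\xi\|^2/\Delta_\star^2$. The proof, given in Appendices~\ref{app:disc} and~\ref{app:conv}, controls the curvature of the set of safe margin vectors. The bound in (b) is sharp up to an additive constant in the following regime.

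\begin{proposition}\label{prop:sharp}
Fix $c>0$, let $r=c\gamma$, and let $\gamma\to0$. Then $\Delta_\star\ge\sqrt{2\log(1/\gamma)}-O(1)$. For every small $\gamma$, there is a center with three atoms and $\Delta\le\sqrt{2\log(1/\gamma)}+O(1)$ for which some polyhedral chance constraint is not convex.
\end{proposition}

\subsection{Decisions that multiply the noise}

When a feedback gain is optimized, the direction of a constraint depends on the decision, and \eqref{eq:mink} is no longer available. For a discrete center, consider the cones
\begin{align*}
\mathcal K_1&=\big\{(a,b):\{\xi:a^\top\xi\le b\}\text{ is $\gamma$-safe}\big\},\\
\mathcal K_2&=\big\{(a,b_-,b_+):\{\xi:b_-\le a^\top\xi\le b_+\}\text{ is $\gamma$-safe}\big\}.
\end{align*}

\begin{theorem}[Scalar constraints]\label{thm:scalar}
The cones $\mathcal K_1$ and $\mathcal K_2$ are convex under condition (b), and also under the condition
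\begin{equation}\label{eq:range}
\gamma\le w_{\min}\quad\text{and}\quad r\ge r_\star:=w_{\min}\,\kl\Big(\max\Big\{\frac{\gamma}{w_{\min}},\frac12\Big\}\,\Big\|\,\frac12\Big).
\end{equation}
Conversely, if \eqref{eq:range} fails and $s\ge N+1$, then for every $\epsilon$ and $\nu$ there are atoms with the given weights for which $\mathcal K_1$ is not convex.
\end{theorem}

The proof is in Appendices~\ref{app:scalar} and~\ref{app:conv}. For an empirical center, \eqref{eq:range} holds for all $r>0$ if $N\gamma\le1/2$. It holds whenever $N\gamma\le1$ if $r\ge(\log2)/N$.

\begin{example}[Ambiguity can destroy convexity and then restore it]\label{ex:two}
Take two atoms of equal weight and $\gamma=1/2$. In the limiting case $r=0$, the ambiguity set is one symmetric Gaussian mixture, and $\mathcal K_1$ is the half-space $b\ge a^\top\mu(\bar\xi)$. By Theorem~\ref{thm:scalar}, $\mathcal K_1$ is nonconvex for suitable atoms whenever $0<r<\frac12\log2$. It is convex for all atoms when $r\ge\frac12\log2$.
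\end{example}

\section{Finite Horizon Chance-Constrained Control}\label{sec:control}

\subsection{Problem setup}

Consider, over a finite horizon, the system
\[
x_{k+1}=A_kx_k+B_ku_k+d_k,\qquad y_k=C_kx_k+n_k,
\]
where $x_0$, $d_k$, and $n_k$ are affine functions of the uncertain vector $\xi\in\R^s$. Under a causal affine output-feedback policy, the stacked states and inputs equal $\bm\Phi\xi+\bm\phi$. The achievable pairs $(\bm\Phi,\bm\phi)$ form an affine subspace with an explicit linear description \cite{sls,source}. Let $\mathcal P$ be this subspace, possibly intersected with further linear equations and inequalities. Given $D\succeq0$ and closed convex sets $\mathcal Z_1,\dots,\mathcal Z_\ell$, we consider
\begin{subequations}\label{eq:control}
\begin{align}
\min_{(\bm\Phi,\bm\phi)\in\mathcal P}\quad&J(\bm\Phi,\bm\phi)=\sup_{\Q\in\B_{\rho,\epsilon}(\Prob)}\E_\Q\|\bm\Phi\xi+\bm\phi\|_D^2\\
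\text{s.t.}\quad&\inf_{\Q\in\B_{\rho,\epsilon}(\Prob)}\Q(\bm\Phi\xi+\bm\phi\in\mathcal Z_j)\ge1-\gamma,\qquad j\in[\ell].\label{eq:cc}
\end{align}
\end{subequations}
We distinguish two versions. In the \emph{planning problem}, $\bm\Phi$ is fixed and the sets $\mathcal Z_j$ are arbitrary, so one of them may describe safety of the whole trajectory. In the \emph{feedback problem}, both $\bm\Phi$ and $\bm\phi$ are optimized, and each $\mathcal Z_j$ is a half-space or a slab. With half-spaces, \eqref{eq:cc} is the requirement that the row-wise CVaR constraints of \cite{source} approximate.

\subsection{Convexity and complexity}

In complexity statements, all data are rational, the radius is specified through $r$, and $z$ denotes rational coordinates on the affine hull of $\mathcal P$. An instance is \emph{initialized} if it comes with a bound on the norm of some optimal $z$, a number $\beta_0>0$, and a point $z^0$ that stays feasible when every inequality defining $\mathcal P$ in these coordinates, and every inequality defining the sets $\mathcal Z_j$, is tightened by $\beta_0$.

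\begin{theorem}\label{thm:control}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item The planning problem is convex if $\Prob$ is log-concave, or if $\Prob$ is discrete and (a) or (b) holds.
\item The feedback problem is convex if $\Prob$ is discrete and \eqref{eq:range} or (b) holds. In that case, for every initialized instance and $\delta\in(0,1)$, a feasible policy whose cost is within $\delta$ of the optimum can be computed deterministically in time polynomial in the input length and $\log(1/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The objective is a supremum of convex functions. For fixed $\bm\Phi$, the set $\{(\bm\phi,\xi):\bm\Phi\xi+\bm\phi\in\mathcal Z_j\}$ is closed and convex, so Theorems~\ref{thm:lc} and~\ref{thm:disc} give the first claim. In the feedback problem, each constraint is an affine preimage of $\mathcal K_1$ or $\mathcal K_2$, so Theorem~\ref{thm:scalar} gives convexity. The algorithm is described in Appendix~\ref{app:alg}.
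\end{proof}

The next result, proved in Appendix~\ref{app:hard}, shows that the conditions on $(w,\gamma,r)$ cannot be relaxed by using a different formulation, unless P${}={}$NP.

\begin{theorem}\label{thm:hard}
Fix rational weights $w$, a rational risk level $\gamma$, and a rational $r>0$. If $\gamma>w_{\min}$, the planning problem with polyhedral sets $\mathcal Z_j$ is NP-hard. If \eqref{eq:range} fails, the feedback problem is NP-hard. Both claims hold for initialized one-step instances with linear constraints in $\mathcal P$, and for a fixed additive accuracy.
\end{theorem}

\begin{remark}[Joint constraints with a free gain]
The two parts of Theorem~\ref{thm:control} cannot be merged, even for one sample. Let the kernel be $\mathcal N(0,I)$, so that safety means kernel probability at least $1-p_\star$. Choose $b$ with $F(b)^2<1-p_\star\le F(b)$. For $z\in[0,1]$, the event $\{z(\xi_1-b)\le0,\ (1-z)(\xi_2-b)\le0\}$ is safe exactly when $z\in\{0,1\}$.
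\end{remark}

\begin{remark}[Comparison with CVaR]\label{rem:cvar}
For a discrete center and $a\ne0$, let $b$ be minimal with $(a,b)\in\mathcal K_1$. At the optimal multiplier, the distribution $\Q^\theta$ from the proof of Lemma~\ref{lem:dual} lies in the ambiguity set and satisfies $\Q^\theta(a^\top\xi>b)=\gamma$. The CVaR of $a^\top\xi$ under it is strictly larger than $b$, so the CVaR constraint rejects this safe decision.

We do not use the matrix inequalities of \cite[Proposition~3]{source}. Their derivation moves a maximum outside an expectation, and they do not imply the chance constraint. For scalar noise, one sample at $m=0$, and $\rho=\rho_{\min}$, they accept $\xi\le b$ for every $b>0$: in the notation of that proposition, take $\tau=0$, $s_1=\zeta$, and $\sigma$ large. The violation probability, however, tends to $1/2$ as $b\to0$.
\end{remark}

\section{Conclusion}

For a quadratic transport cost and a Gaussian reference measure, Sinkhorn DR chance constraints are convex in several regimes of interest. With a fixed gain, these include all log-concave centers and all empirical centers with at most $1/\gamma$ samples. With a free gain and scalar constraints, \eqref{eq:range} is the exact parameter range for discrete centers. For five samples, as in the experiment of \cite{source}, it contains all $\gamma\le0.1$, and all $\gamma\le0.2$ once $r\ge(\log2)/5$. It does not contain the level $\gamma=0.3$ used there. We have not bounded the running time for joint constraints, which require multivariate Gaussian probabilities. Non-Gaussian reference measures and nonlinear policies also remain open.

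\appendices

\section{Auxiliary Results}\label{app:aux}

We use three classical facts.

\emph{Ehrhard's inequality} \cite{ehrhard}. If $\K$ is a nondegenerate Gaussian distribution and proper sets satisfy \eqref{eq:mink}, then
\[
F^{-1}(\K(\A))\ge(1-\lambda)F^{-1}(\K(\A_0))+\lambda F^{-1}(\K(\A_1)).
\]

\emph{The Pr\'ekopa--Leindler inequality} \cite{prekopa}. Let $\Prob$ be log-concave. If nonnegative measurable functions satisfy $g((1-\lambda)x_0+\lambda x_1)\ge g_0(x_0)^{1-\lambda}g_1(x_1)^\lambda$ for all $x_0,x_1$, then $\E_\Prob g\ge(\E_\Prob g_0)^{1-\lambda}(\E_\Prob g_1)^\lambda$. The same holds for Lebesgue measure. In particular, $t\mapsto\int_{-\infty}^tg$ is log-concave if $g$ is.

\emph{Gaussian shifts.} For a proper set $\A$, the function $\mu\mapsto F^{-1}(\mathcal N(\mu,S)(\A))$ is concave by Ehrhard's inequality. It is $1$-Lipschitz in the norm $\|\cdot\|_{S^{-1}}$ by the Neyman--Pearson lemma.

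We also need the Mills ratio
\[
R(t)=\frac{\Fb(t)}{\varphi(t)}=\int_0^\infty e^{-tx-x^2/2}\dd x .
\]
It is decreasing, it is log-convex by H\"older's inequality, and it satisfies $R'=tR-1$. Put $M(t)=tR(t)$.

\begin{lemma}\label{lem:H}
The function $H=M+\Fb/(2F)$ is nondecreasing on $\R$, and $H(0)=1/2$.
\end{lemma}
\begin{proof}
Let $X$ be standard normal. Since $M'=(1+t^2)R-t=\E(X-t)_+^2/\varphi$ and $(\Fb/F)'=-\varphi/F^2$, we must show that
\begin{equation}\label{eq:mills}
2\,\E(X-t)_+^2\ge\varphi(t)^2/F(t)^2 .
\end{equation}
Let $t=-b\le0$. Given $X>b$, the density of $X-b$ is proportional to $e^{-bx-x^2/2}$ on $[0,\infty)$, so its mean decreases in $b$. Hence $\varphi(t)/F(t)=\E[X\mid X>b]\le b+\E|X|$. On the other hand, $2\E(X+b)_+^2\ge\E(|X|+b)^2\ge(b+\E|X|)^2$.

Let $t\ge0$. The inner products of $(X-t)_+$ with the orthonormal variables $X$ and $(X^2-1)/\sqrt2$ are $\Fb$ and $\varphi/\sqrt2$. Bessel's inequality gives $2\E(X-t)_+^2\ge2\Fb^2+\varphi^2$. This is at least $\varphi^2/F^2$ if and only if $2F\Fb/\varphi^2\ge(1+F)/F$. The right-hand side is at most $3$, and the left-hand side is $2R(t)R(-t)\ge2R(0)^2=\pi$.
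\end{proof}

\section{Proofs for Section~\ref{sec:prop}}

\subsection{Proof of Lemma~\ref{lem:lc}}\label{app:lc}

Let $\Omega(u)=1-e^{-u}$ and $\omega(x)=\log\Omega(e^x)$. By \eqref{eq:f}, $\Omega(f(t,\theta))=\Omega(\theta)F(t)$. Thus $x\le\log f(t,e^y)$ holds if and only if $x<y$ and
\[
t\ge g(x,y):=k\big(\omega(x)-\omega(y)\big),
\]
where $k$ is the inverse function of $\log F$. The hypograph of $\log f(t,e^y)$ is therefore the epigraph of $g$, and it suffices to prove that $g$ is convex on $\{x<y\}$.

Fix such a point and put $u=e^x$, $\theta=e^y$, and $t=g(x,y)$. Differentiation gives $k'>0$ and
\[
\frac{k''}{k'}=\Lambda:=1+\frac{tF(t)}{\varphi(t)}>0,\qquad
\omega''(x)=-\frac{\omega'(x)^2}{E(u)},\qquad E(u):=\frac{u}{(u-1)e^u+1}>0 .
\]
Hence $\nabla^2g/k'$ is congruent, through $\operatorname{diag}(\omega'(x),-\omega'(y))$, to
\[
\begin{bmatrix}\Lambda-1/E(u)&\Lambda\\ \Lambda&\Lambda+1/E(\theta)\end{bmatrix}.
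\]
The lower right entry is positive, and the determinant is nonnegative if and only if
\begin{equation}\label{eq:Egoal}
E(u)-E(\theta)\ge1/\Lambda .
\end{equation}

We first reduce \eqref{eq:Egoal} to $\theta=\infty$. The function $E$ is convex in the variable $\log\Omega(u)\in(-\infty,0)$. Indeed,
\[
-\frac{\dd E}{\dd\log\Omega}=\big[(e^u-1)E(u)\big]\cdot\Big(\log\frac1E\Big)'(u),
\]
and
\[
(e^u-1)E(u)=\frac{\int_0^1e^{uv}\dd v}{\int_0^1ve^{uv}\dd v},\qquad
\frac1{E(u)}=e^u\int_0^1(1-e^{-uv})\dd v .
\]
The first factor is the reciprocal of the mean of an exponential family, so it is positive and decreasing. The second is positive and nonincreasing, because $1/E$ is $e^u$ times a positive, increasing, concave function. This proves the convexity claim.

The difference $E(u)-E(\theta)$ is the decrease of this convex function over an interval of length $\log\Omega(\theta)-\log\Omega(u)=-\log F(t)$. It does not grow when the interval is moved to the right. Since $E(\infty)=0$, we obtain
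\[
E(u)-E(\theta)\ge E(U)=\frac{U\Fb(t)}{U-F(t)},\qquad U=U(t):=-\log\Fb(t).
\]
The inequality $E(U)\ge1/\Lambda$ rearranges to $U(1-tR)\le1$. As $U'=1/R$ and $U''=(1-tR)/R^2$, this says that $UU''\le(U')^2$. It holds because $U(t)=\int_{-\infty}^t1/R$ and $1/R$ is log-concave. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:disc}: sufficiency}\label{app:disc}

Let $\psi(t,\theta)=\theta-f(t,\theta)=\log(F(t)+e^\theta\Fb(t))$, so that $0\le\psi\le\theta$. For $t\in\R^N$, define
\[
G(t)=\max_{\theta\ge0}\Big\{\gamma\theta-\sum_iw_i\psi(t_i,\theta)\Big\},\qquad\T=\{t:G(t)\ge r\}.
\]
By Lemma~\ref{lem:dual}, a proper set is safe if and only if its margin vector $(t_\A(\hat\xi_i))_{i\in[N]}$ lies in $\T$. With $\kappa=e^\theta-1$ and $p_i=\Fb(t_i)$, put
\[
q_i=\frac{e^\theta p_i}{1+\kappa p_i},\qquad\alpha_i=\frac{\kappa\varphi(t_i)}{1+\kappa p_i}.
\]
The derivatives of $\psi$ at $(t_i,\theta)$, for $\theta>0$, are
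\begin{equation}\label{eq:der}
\psi_\theta=q_i,\quad\psi_t=-\alpha_i,\quad\psi_{\theta\theta}=q_i(1-q_i),\quad\psi_{tt}=\alpha_i(t_i-\alpha_i),\quad\psi_{t\theta}=\alpha_i\Big(q_i-\frac{e^\theta}{\kappa}\Big).
\end{equation}
The function $G$ is continuous and nondecreasing in each coordinate. Where $G>0$, its maximizer is the unique $\theta>0$ with $\sum_iw_iq_i=\gamma$, and we evaluate all quantities at this $\theta$. There, $G$ is smooth and $\partial_iG=w_i\alpha_i>0$.

Along each line $t+\tau\one$, the function $G$ vanishes for very negative $\tau$ and tends to infinity as $\tau\to\infty$. Hence a unique $\tau(t)$ solves $G(t+\tau(t)\one)=r$. The function $\tau$ is smooth by the implicit function theorem, and $\T=\{\tau\le0\}$.

\begin{lemma}[Curvature of the level sets]\label{lem:curv}
Let $G(t)>0$. If $\gamma\le w_{\min}$, or if $q_i\le1/2$ for all $i$, then $v^\top\nabla^2G(t)v\le0$ for all $v\perp\nabla G(t)$.
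\end{lemma}
\begin{proof}
Put $\zeta_i=\alpha_iv_i$ and $B_i=t_i/\alpha_i-1$, so that $\sum_iw_i\zeta_i=0$. The Schur complement formula for a partial maximum gives
\[
-v^\top\nabla^2G\,v=\min_{\eta\in\R}\sum_iw_i\big(\psi_{tt}v_i^2+2\psi_{t\theta}v_i\eta+\psi_{\theta\theta}\eta^2\big).
\]
By \eqref{eq:der} and $\sum_iw_i\zeta_i=0$, the sum equals, for any constant $c$,
\[
\mathcal Q=\sum_iw_i\big[B_i\zeta_i^2+2(q_i-c)\zeta_i\eta+q_i(1-q_i)\eta^2\big].
\]
We show that $\mathcal Q\ge0$. Write $y_i=q_i/(1-q_i)=e^\theta\Fb(t_i)/F(t_i)$. The definitions give
\begin{align}
q_iB_i&=\frac{e^\theta M(t_i)}{\kappa}-q_i=\frac{e^\theta H(t_i)-y_i/2}{\kappa}-q_i,\label{eq:B1}\\
(1-q_i)B_i&=-\frac{M(-t_i)}{\kappa}-(1-q_i)=\frac{e^\theta/(2y_i)-H(-t_i)}{\kappa}-(1-q_i).\label{eq:B2}
\end{align}
If $q_i\le1/2$, then $y_i\le1$ and $t_i>0$, so $H(t_i)\ge1/2$ by Lemma~\ref{lem:H}. Then \eqref{eq:B1} gives
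\begin{equation}\label{eq:half}
q_iB_i\ge\tfrac12-q_i\ge0 .
\end{equation}

\emph{Case 1: $q_i\le1/2$ for all $i$.} Take $c=1/2$. By \eqref{eq:half}, $B_iq_i(1-q_i)\ge(\frac12-q_i)^2$, so every term of $\mathcal Q$ is nonnegative.

\emph{Case 2: $\gamma\le w_{\min}$ and, after relabeling, $q_1>1/2$.} We have
\[
\sum_{i>1}w_iq_i=\gamma-w_1q_1\le w_{\min}(1-q_1).
\]
In particular, $q_i\le1-q_1<1/2$ for $i>1$. The Cauchy--Schwarz inequality gives
\[
w_1^2\zeta_1^2=\Big(\sum_{i>1}w_i\zeta_i\Big)^2\le w_1(1-q_1)\sum_{i>1}\frac{w_i\zeta_i^2}{q_i}.
\]
Moreover, $w_1q_1(1-q_1)\ge q_1\sum_{i>1}w_iq_i$. Take $c=q_1$, and set $b=\min\{0,(1-q_1)B_1\}$ and $\delta_i=q_1-q_i\in(0,1)$. The last two bounds distribute the first term of $\mathcal Q$ over the others:
\[
\mathcal Q\ge\sum_{i>1}w_i\Big[\frac{q_iB_i+b}{q_i}\,\zeta_i^2-2\delta_i\zeta_i\eta+q_i(1+\delta_i)\eta^2\Big].
\]
It remains to prove, for $i>1$, that
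\begin{equation}\label{eq:pair}
q_iB_i+b\ge\frac{\delta_i^2}{1+\delta_i}.
\end{equation}
If $b=0$, this follows from \eqref{eq:half}, because $\frac12-q_i\ge\delta_i/2\ge\delta_i^2/(1+\delta_i)$.

Let $b=(1-q_1)B_1$. From $q_i+q_1\le1$ we get $y_i\le1/y_1$. Since $\theta>0$, this implies $t_i>-t_1$, and Lemma~\ref{lem:H} gives $e^\theta H(t_i)-H(-t_1)\ge\kappa H(t_i)\ge\kappa/2$. Also $e^\theta/y_1-y_i\ge\kappa/y_1$. Adding \eqref{eq:B1} at $i$ and \eqref{eq:B2} at $1$, we obtain
\[
q_iB_i+b\ge\frac12+\frac1{2y_1}-1+\delta_i=\frac1{2q_1}-1+\delta_i\ge\frac1{1+\delta_i}-1+\delta_i ,
\]
where the last step uses $2q_1\le1+\delta_i$. This is \eqref{eq:pair}.
\end{proof}

Under (a), let $\D=\R^N$. Under (b), let
\[
\D=\Big\{t:\sum_jw_jt_j-t_i\le\Delta_\star\ \text{for all }i\in[N]\Big\}.
\]
In both cases, $\D$ is convex and invariant under translation along $\one$. It contains the margin vector of every proper set. Under (b), this is because the Gaussian shift properties give $\sum_jw_jt_\A(\hat\xi_j)\le t_\A(\bar\xi)\le t_\A(\hat\xi_i)+\Delta$.

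\begin{lemma}\label{lem:spread}
Under (b), every $t\in\D$ with $G(t)=r$ satisfies $q_i\le1/2$, and hence $t_i>0$, for all $i$.
\end{lemma}
\begin{proof}
Let $\bar p=\sum_iw_ip_i$, which is less than $\gamma$. By Jensen's inequality,
\[
r=G(t)\ge\sup_{\theta\ge0}\{\gamma\theta-\log(1+(e^\theta-1)\bar p)\}=\kl(\gamma\|\bar p),
\]
so $\bar p\ge p_\star$. Let $t_1$ be the smallest coordinate, so that $q_1$ is the largest, and suppose that $q_1>1/2$. Since $q_i/p_i\ge q_1/p_1$, we get $\gamma>\bar p/(2p_1)$. Thus $p_1>p_\star/(2\gamma)$, that is, $t_1<t_\circ$.

For $h\ge0$, the ratio $\Fb(t+h)/\Fb(t)$ is nonincreasing in $t$, because $\Fb$ is log-concave. Also, $\Fb$ is convex on $[0,\infty)$. Therefore
\[
\frac{\bar p}{p_1}\ge\sum_iw_i\frac{\Fb(t_\circ+t_i-t_1)}{\Fb(t_\circ)}\ge\frac{\Fb(t_\circ+\Delta_\star)}{\Fb(t_\circ)}=2\gamma,
\]
a contradiction.
\end{proof}

Now take a segment $t+hv$ in $\D$, parametrized by $h$. The curve $\chi(h)=t+hv+\tau(t+hv)\one$ lies in $\D\cap\{G=r\}$. Differentiating $G(\chi)=r$ twice gives $\chi'\perp\nabla G$ and
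\[
(\one^\top\nabla G)\,\frac{\dd^2}{\dd h^2}\tau(t+hv)=-\chi'^\top\nabla^2G\,\chi'\ge0
\]
by Lemmas~\ref{lem:curv} and~\ref{lem:spread}. Hence $\tau$ is convex on $\D$, and $\T\cap\D$ is convex.

Finally, let $\A_0$ and $\A_1$ be safe. We may assume that $\A\ne\R^s$, so all three sets are proper. By Ehrhard's inequality, the margin vector of $\A$ dominates a convex combination of two points of $\T\cap\D$. Since $G$ is nondecreasing, $\A$ is safe. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:scalar}: sufficiency}\label{app:scalar}

We first show that safe proper sets have nonnegative margins. Under (b), this follows from Lemma~\ref{lem:spread}, since $t\ge t+\tau(t)\one$ on $\T$. If $\gamma\le w_{\min}$, then $\psi\ge0$ gives, for each $i$,
\begin{equation}\label{eq:one}
G(t)\le\sup_{\theta\ge0}\{\gamma\theta-w_{\min}\psi(t_i,\theta)\}=w_{\min}\,\kl\big(\max\{\gamma/w_{\min},p_i\}\,\|\,p_i\big).
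\end{equation}
For $t_i<0$, the right-hand side is either zero or strictly less than $r_\star$. Under \eqref{eq:range}, it is thus less than $r$.

The rest adapts the homogenization argument of \cite{lubin}. As $\mathcal K_1$ and $\mathcal K_2$ are cones, it suffices to prove closure under addition. Let $\{a_k^\top\xi\in I_k\}$, $k=0,1$, be safe, where $I_0,I_1$ are closed intervals or half-lines. Put $a=a_0+a_1$ and $I=I_0+I_1$.

If $a_0=0$, then $0\in I_0$ and $I\supseteq I_1$, so the sum is safe. The case $a_1=0$ is symmetric. Otherwise, let $\sigma_k=\|a_k\|_S>0$ and $I_{k,i}=(I_k-a_k^\top\mu_i)/\sigma_k$. The standard normal probability of $I_{k,i}$ is $F(t^k_i)$, where $t^k\in\T\cap\D$ is the margin vector of the $k$-th set. Since $t_i^k\ge0$, we have $0\in I_{k,i}$.

With $\lambda=\sigma_1/(\sigma_0+\sigma_1)$, the interval
\[
\tilde I_i=\frac{I-a^\top\mu_i}{\sigma_0+\sigma_1}=(1-\lambda)I_{0,i}+\lambda I_{1,i}
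\]
contains zero. If $a=0$, this gives $0\in I$, and the sum is safe. If $a\ne0$, then $\|a\|_S\le\sigma_0+\sigma_1$ implies $(I-a^\top\mu_i)/\|a\|_S\supseteq\tilde I_i$. By Ehrhard's inequality, the margin vector of $\{a^\top\xi\in I\}$ dominates $(1-\lambda)t^0+\lambda t^1\in\T$. \hfill$\square$

\subsection{Converse statements and proof of Proposition~\ref{prop:sharp}}\label{app:conv}

The map $\mu$ is invertible, so after a linear change of coordinates we may take $S=I$ and prescribe the means $\mu_i$ freely. For rational instances, we use $\epsilon=4$, $\nu=\mathcal N(0,2I)$, and $\hat\xi_i=2\mu_i$.

Call a family of sets indexed by $\lambda\in[0,1]$ a \emph{switch} if its members are safe at $\lambda\in\{0,1\}$ and unsafe for $\lambda\in[\frac14,\frac34]$. The converse statements of Theorems~\ref{thm:disc} and~\ref{thm:scalar} follow from the three rational switches below.

\emph{The case $\gamma>w_{\min}$.} Let $w_1=w_{\min}$ and choose $\theta$ with $(\gamma-w_1)\theta>r$. Since $\psi(t_1,\theta)\le\theta$, taking $t_2,\dots,t_N$ large shows that $\T$ contains a line parallel to $e_1$. A closed convex set that contains a line is invariant under translation along it. But decreasing $t_1$ at a point with $G=r$ leaves $\T$. Hence $\T$ is not convex.

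As $\T$ is closed, some segment has its endpoints in $\T$ and its interior outside. Move the endpoints slightly along $\one$ and round them. This gives rational $t^0,t^1$ such that, with $t^\lambda=(1-\lambda)t^0+\lambda t^1$,
\begin{equation}\label{eq:gap}
G(t^0)>r,\qquad G(t^1)>r,\qquad G(t^\lambda)<r\quad\text{for }\lambda\in[\tfrac14,\tfrac34].
\end{equation}
Put $\mu_i=Le_i$ and consider the two families
\begin{equation}\label{eq:switch}
\{\xi:\xi_j\le L+t_j^\lambda,\ j\in[N]\},\qquad
\Big\{\xi:\xi_{N+1}-\frac1L\sum_{j=1}^Nt_j^\lambda\xi_j\le0\Big\}.
\end{equation}
Their $i$-th margins are
\[
F^{-1}\Big(F(t^\lambda_i)\prod_{j\ne i}F(L+t^\lambda_j)\Big)\qquad\text{and}\qquad\frac{t_i^\lambda}{\sqrt{1+\|t^\lambda\|^2/L^2}}.
\]
Both tend to $t_i^\lambda$ as $L\to\infty$, uniformly in $\lambda$. By \eqref{eq:gap}, both families are switches for a large integer $L$.

\emph{The case $\gamma\le w_{\min}=w_1$ and $r<r_\star$.} For $i=1$, the bound \eqref{eq:one} is approached as $t_2,\dots,t_N\to\infty$, and it tends to $r_\star$ as $t_1\to0$. Hence there is a rational $t$ with distinct coordinates, $t_1<0$, and $G(t)>r$. By \eqref{eq:one}, $G(ct)\to0$ as $c\to\infty$. Since $\tau$ is convex on $\R^N$, there is $c_0>1$ such that $\tau(ct)<0$ for $1\le c<c_0$ and $\tau(ct)>0$ for $c>c_0$.

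Choose a rational $L$ with $1\le L/\sqrt2<c_0<2L/\sqrt5$, and put $\mu_i=-Lt_ie_1$. The half-space
\begin{equation}\label{eq:switch3}
\{\xi:\xi_1+(2\lambda-1)\xi_2\le0\}
\end{equation}
has margin vector $Lt/\sqrt{1+(2\lambda-1)^2}$. This family is therefore a switch. \hfill$\square$

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
From $\kl(\gamma\|p)\ge\gamma\log(\gamma/p)-\gamma$ we get
\begin{equation}\label{eq:pstar}
p_\star\ge\gamma e^{-1-r/\gamma}.
\end{equation}
For $r=c\gamma$, this gives $t_\circ=O(1)$, while $t_\star\ge\Fb^{-1}(\gamma)=\sqrt{2\log(1/\gamma)}-o(1)$.

For the second claim, take $t^0,t^1\in\R^2$ satisfying \eqref{eq:gap} for weights $(\frac12,\frac12)$, risk level $\frac34$, and normalized radius $\frac34c$. Let $L=\sqrt{2\log(1/\gamma)}+\max_k\|t^k\|_\infty$. Use the means $Le_1$, $Le_2$, $0$ with weights $\frac23\gamma$, $\frac23\gamma$, $1-\frac43\gamma$, so that $\Delta\le L$. The margins $\tilde t$ of the set $\{\xi_j\le L+t^\lambda_j,\ j=1,2\}$ satisfy $(\tilde t_1,\tilde t_2)\to t^\lambda$ and $\Fb(\tilde t_3)\le2\Fb(\sqrt{2\log(1/\gamma)})=o(\gamma)$. After division by $\frac43\gamma$, safety reads
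\[
\max_{\theta\ge0}\Big\{\tfrac34\theta-\tfrac12\psi(\tilde t_1,\theta)-\tfrac12\psi(\tilde t_2,\theta)-\big(\tfrac3{4\gamma}-1\big)\psi(\tilde t_3,\theta)\Big\}\ge\tfrac34c .
\]
The last subtracted term is nonnegative and tends to zero for each fixed $\theta$. By \eqref{eq:gap}, for small $\gamma$ the set is safe at $\lambda\in\{0,1\}$ and unsafe at $\lambda=\frac12$.
\end{proof}

\section{Proofs for Section~\ref{sec:control}}

\subsection{The algorithm of Theorem~\ref{thm:control}}\label{app:alg}

We use the ellipsoid method in the following form \cite[Theorem~4.3.13]{gls}. A finite convex function that can be evaluated to $n$ binary digits, in time polynomial in $n$ and the input length, can be minimized over a given ball to $n$ digits in polynomial time.

\emph{Constraints.} At a point $z$, the $j$-th event has the form $\{a^\top\xi\in I\}$. Let $V_j(z)$ be the least $\beta\in\R$ such that the event is safe after each finite endpoint of $I$ is moved outward by $\beta$. The constraint is $V_j(z)\le0$, and $V_j$ is convex by Theorem~\ref{thm:scalar}. If $a=0$, its value is explicit.

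Let $a\ne0$ and $\sigma=\|a\|_S$. Write $G_\beta$ for the value of $G$ at the widened interval. Safety requires that the interval contain every $a^\top\mu_i$, and it holds once every $p_i$ is below the right-hand side of \eqref{eq:pstar}. This confines $V_j(z)$ between two numbers of polynomial bit length.

Each $\log p_i$ can be computed to $n$ digits in polynomial time, using the Taylor series of $\Fb$ for arguments of size $O(\sqrt n)$ and the asymptotic series of $R$ otherwise. The function maximized in $G$ is concave in $\theta$, and it is $1$-Lipschitz in $\theta$ and in each $\log p_i$. Its maximizer is at most $-\min_i\log p_i-\log(1-\gamma)$. Hence $G_\beta$ can be computed to $n$ digits in polynomial time.

To run a bisection with approximate values, we need a lower bound on the growth of $G_\beta$. At $\beta=V_j(z)$, the multiplier satisfies $\theta\ge r/\gamma$. Since $\varphi/\Fb\ge1/2$ on $[0,\infty)$, a further widening by $h\sigma$ multiplies each $p_i$ by at most $e^{-h/2}$. At this $\theta$, the term $\psi=\log(1+\kappa p_i)$ then decreases by at least $(1-e^{-h/2})(1-e^{-\theta})q_i$. Summing over $i$ gives
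\[
G_\beta\ge r+c_h\quad\text{for }\beta\ge V_j(z)+h\sigma,\qquad c_h=\gamma(1-e^{-h/2})(1-e^{-r/\gamma}).
\]
Compute $G_\beta$ within $c_h/3$. If the result is at least $r+c_h/2$, then $\beta\ge V_j(z)$. Otherwise $\beta<V_j(z)+h\sigma$. Bisection with this test evaluates $V_j(z)$ to $n$ digits in polynomial time.

\emph{Objective.} By the duality theorem of \cite{wgx},
\[
J(z)=\inf_{\eta>0}\Big\{\eta r+\eta\sum_iw_i\log\E_{\K_{\hat\xi_i}}\exp\big(\|\bm\Phi\xi+\bm\phi\|_D^2/\eta\big)\Big\}.
\]
The second term is finite exactly when $\eta>\eta_0=2\lambda_{\max}(S\bm\Phi^\top D\bm\Phi)$. There it is an explicit Gaussian integral, and it is convex, nonnegative, and nonincreasing in $\eta$. Restricting to $\eta\ge\eta_0+h$ therefore costs at most $rh$, and any one value of the braces, divided by $r$, bounds the relevant $\eta$ from above. A scalar convex minimization thus evaluates $J(z)$ to $n$ digits in polynomial time.

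\emph{Optimization.} Let $V$ be the maximum of the functions $V_j$ and the residuals of the inequalities defining $\mathcal P$. Then $V(z^0)\le-\beta_0$. If $h\ge0$ and $V(z)\le h$, convexity and $J\ge0$ show that
\begin{equation}\label{eq:mix}
z'=\frac{\beta_0z+hz^0}{\beta_0+h}\quad\text{is feasible, with}\quad J(z')\le J(z)+h\,\frac{J(z^0)}{\beta_0}.
\end{equation}
Choose a rational $\Gamma\ge1+J(z^0)/\beta_0$ of polynomial length, and let $J^\star$ be the optimal value. By \eqref{eq:mix}, $J+(\Gamma-1)V_+\ge J^\star$ everywhere. Minimize $J+\Gamma V_+$ to accuracy $h=\delta/\Gamma$ over a ball whose radius exceeds the given bound by one. The resulting $z$ has $V_+(z)\le h$ and $J(z)\le J^\star+h$. The point $z'$ in \eqref{eq:mix} is then feasible, and $J(z')\le J^\star+\delta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We reduce from 3-SAT. For the planning problem, use the first switch in \eqref{eq:switch}. For the feedback problem, use the second switch in \eqref{eq:switch} or the switch \eqref{eq:switch3}, according to which part of \eqref{eq:range} fails. The switch depends only on the fixed parameters $(w,\gamma,r)$.

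Add a slack $\beta\ge0$ to the right-hand side of each inequality of the switch. By continuity and compactness, there is a constant $\beta_1>0$ such that the sets remain unsafe for $\lambda\in[\frac14,\frac34]$ and $\beta\le\beta_1$.

For each Boolean variable, introduce $\lambda_j\in[0,1]$ and one copy of the chance constraint, all with the same noise and the same $\beta$. Represent the two literals by $\lambda_j$ and $1-\lambda_j$. Require the three literals of each clause to sum to at least one, and minimize $\beta^2$.

A satisfying assignment gives the value zero. Conversely, if a feasible point has $\beta\le\beta_1$, no $\lambda_j$ lies in $[\frac14,\frac34]$. Each clause has a literal of value at least $\frac13$, hence above $\frac34$, so rounding satisfies the formula. The optimal value is therefore zero or at least $\beta_1^2$, according to whether the formula is satisfiable. Taking all $\lambda_j=\frac12$ and a large constant $\beta$ gives a strictly feasible point and a bound on an optimal one.

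Both problems are one-step instances of \eqref{eq:control}. In the planning problem, $\lambda_j$ and $\beta$ are open-loop inputs, and the $j$-th block of the next state is $\xi-t^{\lambda_j}-(L+\beta)\one$, which must be nonpositive. In the feedback problem, write the switch as $((1-\lambda)a_0+\lambda a_1)^\top\xi\le0$. The controller observes $y=(a_1-a_0)^\top\xi$, and $\mathcal P$ restricts the inputs to $u_j=\lambda_jy$ and one constant input $\beta$. The $j$-th component of the next state is $a_0^\top\xi+u_j-\beta$, which must be nonpositive. In both cases, $D$ penalizes only the input $\beta$. \hfill$\square$

\end{document}
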